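# Reachability probabilities of bounded polynomial ODEs with one normal rate parameter are exactly the polynomial-time functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification tools for hybrid systems handle a normally distributed parameter by cutting off its tails. We ask what the tails contribute: which functions of a nondeterministic parameter $z\in[0,1]$ occur as bounded reachability probabilities? We answer this for systems $\dot x=R(\lambda)F(x,z)$, where $R$ and $F$ are polynomial with rational coefficients, $R$ is positive and nonconstant, and $\lambda$ is standard normal. The state is bounded, starts at a rational point with $x_1<0$, and is unsafe if $x_1\ge 0$ at time 1. We prove that $f:[0,1]\to[0,1]$ is the reachability probability of such a system if and only if $f$ is computable in polynomial time. The representation is exact, and the definition of the systems involves no condition on convergence or precision. In particular, the probability can be nowhere differentiable, and it can vanish somewhere without vanishing at any computable point. After any symmetric truncation of $\lambda$ at a rational level, the probability is piecewise analytic and attains its extreme values at polynomial-time computable points.

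## 1 Introduction

Models of physical systems often contain constants that are not known exactly. Some are described by a probability distribution, typically a normal one, and others only by an interval. The probability of reaching an unsafe region within a bounded horizon is then a function $P(z)$ of the interval-valued, or *nondeterministic*, parameters.

Shmarov and Zuliani [18] compute guaranteed enclosures for the range of $P$. One feature of their method is that it accepts random parameters with infinite support: it discards tails of small mass and charges that mass to the error. Each of their case studies has a single normal parameter, and their plots of $P$ look very regular.

Truncation changes the value of $P$ very little. This leaves open whether it changes the kind of function that $P$ can be. We therefore ask which functions are reachability probabilities when the tails are kept. We study *rate systems*. These have one mode, a bounded state and rational polynomial dynamics, and their one normal parameter only sets the speed of the flow. They start at a safe rational point, and a half-space is tested at time 1. Our results are as follows:

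- we show that the reachability probability of a rate system is computable in time polynomial in the number of digits, with no transversality or robustness assumption;
- we show that, conversely, every polynomial-time computable $f:[0,1]\to[0,1]$ is *exactly* the reachability probability of a rate system;
- we deduce that optimising and averaging $P$ over $z$ are as hard as for arbitrary polynomial-time functions, whereas the extreme values of a truncated rate system are always polynomial-time computable.

The main difficulty is exactness. An analytic flow simulates a digital computation only approximately, and every error changes the probability. We build a flow that simulates its own past, measures the error already committed, and cancels it further out in the tail of the distribution.

**Related Work.** The closest result is the theorem of Bournez, Graça and Pouly [3], which we use. It identifies the polynomial-time real functions with the *limits* of solutions of polynomial ODEs, provided that $n$ digits are obtained along a curve of length polynomial in $n$. Recent work treats bounded polynomial ODEs with prescribed convergence rates [6] and polynomial dynamics for P and PSPACE [2]. Our characterisation needs no convergence requirement, and the function is the probability of one event at time 1. The universal ODE of [4] approximates arbitrary continuous functions, but it uses real initial data and does not give equality.

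Upper bounds for bounded $\delta$-reachability appear in [9,18]. The volume of a fixed compact basic semialgebraic set over $\mathbb Q$ is computable in nearly linear time [14]. The complexity of maximising and integrating polynomial-time functions is due to Ko and Friedman [8,13]. Expectations of stochastic differential equations with smooth coefficients can depend roughly on the initial state [11]. We know of no earlier description of the functions that occur as reachability probabilities of polynomial ODEs.

We borrow several ideas. Alternating gates go back to Branicky [5], with analytic versions in [10,3]. Ascending chains of ideals are used as by Novikov and Yakovenko [15]. Removing a bias by rare, increasingly accurate corrections underlies Bernoulli factories [12] and unbiased simulation [17]. There each correction is computed exactly, whereas here it introduces a new error. Our self-simulation is in the spirit of Kleene's recursion theorem.

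## 2 Probabilistic Bounded Reachability with a Random Rate

**Definition 1.** A *rate system* consists of the following components:

- a polynomial vector field $F\in\mathbb Q[x,z]^d$;
- an initial state $x^0\in\mathbb Q^d$ with $x^0_1<0$;
- a nonconstant polynomial $R\in\mathbb Q[\lambda]$ that is positive on $\mathbb R$.

We require that the solution of $\partial_s\xi=F(\xi,z)$, $\xi(0,z)=x^0$, exists and is bounded on $[0,\infty)\times[0,1]$.

In the terms of [18], this is a hybrid system with one mode and no jumps. Its flow is $\dot x=R(\lambda)F(x,z)$, together with a clock. The parameter $\lambda\sim N(0,1)$ is random and $z\in[0,1]$ is nondeterministic. The unsafe region is "clock $=1$ and $x_1\ge0$", which has the same shape as in the cancer therapy model of [18]. The boundedness requirement says that the state space is a box. The *reachability probability* is
$$P(z)=\Pr[\,\xi_1(R(\lambda),z)\ge0\,].$$
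For rational $L>0$, we write $P_L(z)$ for the same probability conditioned on $|\lambda|\le L$. Clearly $|P-P_L|\le\Pr[|\lambda|>L]$.

**Definition 2.** [13] A function $f:[0,1]\to\mathbb R$ is *polynomial-time computable* if there are a polynomial $\omega$ and a polynomial-time algorithm as follows. Given $n$ in unary and a dyadic $\zeta\in[0,1]$, the algorithm returns a rational within $2^{-n}$ of $f(z)$ for every $z\in[0,1]$ with $|z-\zeta|\le2^{-\omega(n)}$. A real number is polynomial-time computable if the corresponding constant function is.

*Notation.* We write $|Y|$ for the Lebesgue measure of $Y$, and $\operatorname{clamp}(u;a,b)$ for the point of $[a,b]$ nearest to $u$. All proofs are in Appendix A.

## 3 Validated Computation of Sign Sets

We first compute the set of times at which one coordinate of a solution is nonnegative. We allow polynomial growth and an integer parameter, because Section 4 needs both.

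**Definition 3.** A *moderate family* is a pair $G\in\mathbb Q[x,z,E]^d$, $x^0\in\mathbb Q^d$ with $x^0_1<0$ and the following property. There is an integer $\alpha\ge1$ such that, for all integers $E\ge1$ and all $z\in[0,1]$, the solution of $\xi'=G(\xi,z,E)$, $\xi(0)=x^0$, exists for $t\ge 0$ and satisfies $\|\xi(t)\|\le(2+E+t)^\alpha$. Its *sign set* is
$$A(E,z)=\{t\ge0:\xi_1(t)\ge0\}.$$

**Proposition 1.** For each moderate family there are a polynomial $\omega$ and a polynomial-time algorithm as follows. Given $E,T,n$ in unary and a dyadic $\zeta\in[0,1]$, it returns a finite union $\tilde A$ of rational intervals such that
$$\big|\tilde A\,\triangle\,(A(E,z)\cap[0,T])\big|\le2^{-n}$$
for every $z\in[0,1]$ with $|z-\zeta|\le2^{-\omega(E+T+n)}$.

The solution may touch the hyperplane $x_1=0$ tangentially. The proof shows that it cannot stay very close to the hyperplane for long. Since normal tails decay quickly, we obtain one half of the characterisation.

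**Proposition 2.** For every rate system, $P$ and each $P_L$ are polynomial-time computable.

## 4 Realising a Given Probability

### 4.1 A programmable flow

Fix a standard enumeration $\mathcal M_0,\mathcal M_1,\dots$ of multitape Turing machines. We assume that every machine has infinitely many indices and that $K$ steps of $\mathcal M_\nu$ can be simulated in time polynomial in $\nu+K$.

Let $E=2^\nu$, $K\ge0$ and $\zeta\in2^{-K}\mathbb Z\cap[0,1]$. Run $\mathcal M_\nu$ for $K$ steps, with $E,K,\zeta$ written in binary on separate tapes, most significant digit first. If it halts and outputs a polynomial in $\mathbb Z[t]$ of degree at most 3, call that polynomial $\ell_{E,K,\zeta}$. Otherwise put $\ell_{E,K,\zeta}=0$. The coefficients are at most $2^K$ in absolute value.

The next proposition gives a single ODE whose sign follows these polynomials.

**Proposition 3.** There are a moderate family and a constant $K_*$ with the following property. Let $E$ be a power of two, $K\ge K_*$, $z\in[0,1]$, $t\in[2\pi K,2\pi(K+1)]$ and $\sigma\in\{-1,1\}$. Suppose that
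$$\sigma\,\ell_{E,K',\zeta}(t)\ge1$$
for both $K'\in\{K-1,K\}$ and all $\zeta\in2^{-K'}\mathbb Z\cap[0,1]$ with $|\zeta-z|<2^{-K'}$. Then $\sigma\,\xi_1(t)>0$.

From now on, $G$ and $A(E,z)$ refer to this family. It is fixed before any program is chosen, so a program may contain a description of it.

### 4.2 Main algorithm

Let $f:[0,1]\to[0,1]$ be polynomial-time computable. Let $C\ge2$ be an integer, to be chosen later, and put $c=2C^3$. For a given $E$, define
$$T_0=2^E,\qquad T_{k+1}=T_k^{\,C},\qquad I_k=[T_k,T_{k+1}).$$
We call the intervals $I_k$ *blocks*. Let $\mu$ be the law of the random time $T_0+\lambda^{2c}$, and put
$$Q_k=\mu[T_k,\infty),\qquad v_k=\mu(I_k)=Q_k-Q_{k+1},\qquad p_k(z)=\mu\big(A(E,z)\cap I_k\big).$$
Note that $Q_0=1$. Our aim is to arrange that $\sum_kp_k(z)=f(z)$.

The total mass planned for blocks $0,\dots,k$ is
$$S_k(z)=\operatorname{clamp}\big(f(z)-Q_{k+1}/2;\ 0,\ 1-Q_{k+1}\big)\qquad(k\ge-1).$$
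Thus $S_{-1}=0$ and $S_k\to f$. We define the *requested mass* $w_k$ and the *error* $d_k$ of block $k$ by $d_{-2}=d_{-1}=0$ and
$$w_k=\operatorname{clamp}\big(S_k-S_{k-1}-d_{k-2};\ 0,\ v_k\big),\qquad d_k=p_k-w_k .\tag{1}$$
These functions of $z$ are defined for every $E$, whatever the corresponding machine does. Each error is repaid two blocks later, when there is enough time to compute it.

Algorithm 1 tries to make the sign set in $I_k$ an initial segment of mass $w_k(z)$.

> **Algorithm 1.** Self-correcting program for $f$
>
> *input:* $E$, $K$, $\zeta$; *output:* a polynomial in $\mathbb Z[t]$ of degree at most 3.
>
> 1. If $8K<2^E$, return 0. Otherwise put $n=\lceil K^{1/C}\rceil$, $n'=2c(n+2)$ and $W_K=[6K,8K]\cap[T_0,\infty)$.
> 2. For each of the at most two blocks $I_k$ that meet $W_K$, compute rationals $\tilde v,\tilde w$ within $2^{-n}$ of $v_k$ and $w_k(z)$. Use (1) and Proposition 1, with the leading digits of $\zeta$ as the approximation to $z$. Then:
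>    - if $\tilde w\le2^{-n}$, put $\tilde I_k=\emptyset$;
>    - else if $\tilde w\ge\tilde v-2^{1-n}$, put $\tilde I_k=I_k$;
>    - else find by bisection $\Theta\in2^{-n'}\mathbb Z\cap I_k$ with $|\mu[T_k,\Theta)-\tilde w|\le2^{-n}$, and put $\tilde I_k=[T_k,\Theta)$.
> 3. Let $\beta_1,\dots,\beta_r$, where $0\le r\le3$, be the points at which the indicator of $\bigcup\tilde I_k$, restricted to $W_K$, jumps.
> 4. Return $\pm\prod_{i}2^{n'}(t-\beta_i)$. Choose the sign so that, on $W_K\setminus\{\beta_1,\dots,\beta_r\}$, this polynomial is positive exactly on $\bigcup\tilde I_k$.

**Lemma 1.** There is a choice of $C$ for which the following holds. Let $\nu$ be a sufficiently large index of Algorithm 1, and let $E=2^\nu$. Then for all $k\ge0$ and $z\in[0,1]$:

1. $|d_k(z)|\le v_{k+2}/2$;
2. $d_k(z)=0$ if $w_j(z)=0$ for all $j\ge0$ with $|j-k|\le1$, and also if $w_j(z)=v_j$ for all such $j$.

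Part 1 says that a later block has room to repay the error. Part 2 handles values of $f$ near 0 or 1, where there is room on one side only. Together they make the errors telescope, which gives our main result.

**Theorem 1.** A function $f:[0,1]\to[0,1]$ is the reachability probability of a rate system if and only if it is polynomial-time computable.

The dimension, the vector field and the polynomial $R$ all depend on $f$. Taking $f$ constant and fixing $z=0$ gives a statement about numbers. The reachability probabilities of rate systems without a nondeterministic parameter are exactly the polynomial-time computable reals in $[0,1]$.

## 5 Consequences

A set is *effectively closed* if its complement is the union of a computably enumerable family of rational open intervals. A subscript 1 on a complexity class denotes its restriction to unary inputs.

**Corollary 1.** The following hold for rate systems.

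1. The function $P$ can be nowhere differentiable.
2. Every effectively closed subset of $[0,1]$ is the zero set of some $P$. In particular, there is a rate system that is almost surely safe for some $z$, but for no computable $z$.
3. The upper endpoints of the ranges $P([0,1])$ are exactly the maxima of polynomial-time functions $[0,1]\to[0,1]$. If all of them are polynomial-time computable, then $\mathrm P_1=\mathrm{NP}_1$.
4. Suppose that $z$ is made uniformly random and independent of $\lambda$. The resulting reachability probabilities are all polynomial-time computable if and only if $\mathrm{FP}_1=\#\mathrm P_1$.

The behaviour in parts 1–3 is caused entirely by the tails.

**Proposition 4.** For every rate system and every rational $L>0$, the function $P_L$ is analytic outside a finite set. It attains its maximum and minimum at polynomial-time computable points. Hence both endpoints of its range are polynomial-time computable.

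## 6 Conclusions and Future Work

We have determined the reachability probabilities of rate systems: they are the polynomial-time computable functions from $[0,1]$ to $[0,1]$. Truncating the normal parameter is sound as an approximation. However, regularity and efficient optimisation for every truncated model do not pass to the model itself.

The realisation half of Theorem 1 applies to any class of hybrid systems that contains the rate systems. Our upper bound uses the fact that $\lambda$ only rescales time. It would be interesting to characterise the probabilities when $\lambda$ enters the vector field arbitrarily, or when jumps are allowed. We also do not know how the degree of $R$ trades off precisely against running time.

## Appendix

## A Proofs

**Proof (Proposition 1).** Put $h=\xi_1$, and let $\mathcal L=G\cdot\nabla_x$. The ring $\mathbb Q[x,z,E]$ is Noetherian, so for some $r\ge1$ there are polynomials $c_j$ with
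$$\mathcal L^rx_1=\sum_{j<r}c_j\,\mathcal L^jx_1 .$$
Hence $H=(h,h',\dots,h^{(r-1)})$ satisfies $\|H'\|_\infty\le M\|H\|_\infty$ on $[0,T]$. Here $M\ge1$ is an integer given by a polynomial in $E+T$, independently of $z$. By Gronwall's inequality,
$$\|H(t)\|_\infty\ge\eta:=|x^0_1|\,e^{-MT}\qquad(0\le t\le T).$$

Split $[0,T]$ into $4MT$ intervals of length $1/(4M)$. On such an interval $J$, with left endpoint $t_0$, we have
$$\|H(t)-H(t_0)\|_\infty\le(e^{1/4}-1)\|H(t_0)\|_\infty\le\tfrac12\|H(t_0)\|_\infty .$$
So for some $j<r$ we have $|h^{(j)}|\ge\eta/2$ throughout $J$.

Let $\delta<\eta/2$, and let $\rho$ be the measure of $\{t\in J:|h(t)|\le\delta\}$. If $j=0$, then $\rho=0$. If $j\ge1$ and $\rho>0$, the set contains $j+1$ points at mutual distances at least $\rho/(j+1)$. The divided difference of $h$ at these points equals $h^{(j)}(\theta)/j!$ for some $\theta\in J$. Therefore
$$\frac{\eta}{2\,j!}\le(j+1)\,\delta\,\Big(\frac{j+1}{\rho}\Big)^{j}.$$
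Summing over the intervals gives
$$\big|\{t\in[0,T]:|h(t)|\le\delta\}\big|=O\big(MT(\delta/\eta)^{1/r}\big).$$
We can thus choose $\delta$, with $\log(1/\delta)$ polynomial in $E+T+n$, so that this measure is at most $2^{-n-1}$.

The solutions for $z$ and $\zeta$ lie in a ball of polynomial radius. By Gronwall's inequality they differ by at most $|z-\zeta|\exp(\mathrm{poly}(E+T))$, which is below $\delta/2$ for a suitable $\omega$.

For a fixed polynomial ODE, a solution can be evaluated in time polynomial in the time horizon, a bound on its norm and the number of digits [16]. Here we treat $\zeta$ and $E$ as constant coordinates. The solution is also holomorphic and polynomially bounded on complex discs of inverse polynomial radius around the points of $[0,T]$. Taylor expansion on a grid therefore gives, in polynomial time, a piecewise polynomial $\tilde h$ with rational coefficients that is within $\delta/2$ of the first coordinate of the solution for $\zeta$.

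The sets $\{\tilde h\ge0\}$ and $\{h\ge0\}$ agree outside $\{|h|\le\delta\}$. Real root isolation [1, Ch. 10] approximates the first set by rational intervals, up to measure $2^{-n-1}$, in polynomial time. ∎

**Proof (Proposition 2).** The pair $(F,x^0)$ is a moderate family that does not depend on $E$, and $P(z)=\Pr[R(\lambda)\in A(1,z)]$. Let $D=\deg R$.

For $|Y|\le1$ and $0<\eta\le1$,
$$\Pr[R(\lambda)\in Y]\le\Pr[|R'(\lambda)|\le\eta]+D|Y|/\eta=O(\eta^{1/D})+D|Y|/\eta .$$
Taking $\eta=|Y|^{1/2}$ gives the bound $O(|Y|^{1/(2D)})$. Also $\Pr[R(\lambda)>T]\le2^{-n-2}$ for some $T=O(n^D)$.

Apply Proposition 1 with this $T$ and precision $O(Dn)$. The resulting set $\tilde A$ satisfies $|\Pr[R(\lambda)\in\tilde A]-P(z)|\le2^{-n-1}$. The set $R^{-1}(\tilde A)$ consists of polynomially many intervals, whose endpoints are found by root isolation. The normal distribution function is computable in polynomial time, by its Taylor series and its tail bound. This computes $P$.

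For $P_L$, intersect these intervals with $[-L,L]$ and divide by $\Pr[|\lambda|\le L]$. ∎

**Proof (Proposition 3).** We encode all the polynomials $\ell_{E,K,\zeta}$ in one real function. We then evaluate that function repeatedly inside one ODE.

*Step 1: a universal function.* Extend $\ell_{E,K,\zeta}$ to $\ell_{E,K,z}$, for $z\in[0,1]$, by linear interpolation between grid points. Write
$$\ell_{E,K,z}(t)=\sum_{j=0}^3u_j(E,K,z)\,t^j .$$
Every positive integer has a unique expression $m=E(2K+1)$ with $E$ a power of two. Define
$$U\big(e^{-\pi m}(1+2j+z)\big)=e^{-\pi m}\,u_j(E,K,z)\qquad(0\le j\le3,\ z\in[0,1]).$$
Since $e^\pi>8$, this defines $U$ on disjoint closed subintervals of $(0,1)$. Put $U(0)=U(1)=0$ and extend $U$ linearly across the gaps.

We have $|U|\le2^{-m}$ on $[0,8e^{-\pi m}]$, and $U$ has Lipschitz constant $O(4^m)$ on $[e^{-\pi m},1]$. To compute $n$ digits of $U$, it therefore suffices to locate the argument to $O(n)$ digits and to simulate a bounded number of runs with $m=O(n)$. Hence $U$ is polynomial-time computable.

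We now use [3, Definition 2.3 and Theorem 2.4]. For a polynomial-time $U:[0,1]\to\mathbb R$, it gives vectors $p,q$ of polynomials with rational coefficients and a polynomial $\Omega$ such that, for every $\chi\in[0,1]$:

- the solution of $y'=p(y)$, $y(0)=q(\chi)$, exists for all $t\ge0$;
- its length $\operatorname{len}(t)$ over $[0,t]$ is at least $t$;
- $|y_1(t)-U(\chi)|\le e^{-n}$ whenever $\operatorname{len}(t)\ge\Omega(n)$.

Put $V=p/(1+\|p\|_2^2)$, so that $\|V\|_2\le1/2$. Let $\Psi(s,\chi)$ solve $\partial_s\Psi=V(\Psi)$ with $\Psi(0,\chi)=q(\chi)$. This is the same curve, traversed in the time
$$s=\int_0^t\big(1+\|p(y)\|_2^2\big).$$
We have $t\le\operatorname{len}(t)$ and $\|y\|=O(1+\operatorname{len}(t))$, so $s$ is bounded by a polynomial in $\operatorname{len}(t)$. Hence there is an integer $a\ge1$ with
$$|\Psi_1(s,\chi)-U(\chi)|\le e^{-n}\qquad\text{for }n\ge2,\ s\ge n^a.\tag{2}$$
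Choose an integer $\gamma\ge1$ such that, on any ball of radius $O(m^{a+2})$ about the origin, $V$ has Lipschitz constant $O(m^\gamma)$. Put $b=a+\gamma+2$.

*Step 2: the system.* For $i=1,\dots,5$, choose a rational linear combination $\psi_i$ of $1,\cos t,\sin t$ such that, modulo $2\pi$,
$$\psi_i\ge1\ \text{ on }[i-\tfrac14,i+\tfrac14],\qquad\psi_i\le-1\ \text{ outside }(i-\tfrac12,i+\tfrac12).$$
A close approximation of a large multiple of $\cos(t-i)-\cos\frac38$ will do. Put
$$N=(Et)^b,\qquad D=(Et)^{a+1},\qquad\varphi_i=\frac1{1+e^{-N\psi_i}} .$$
For $j=0,\dots,3$, consider a scalar $\kappa$, vectors $y_j$ and scalars $g_j$ satisfying
$$\begin{aligned}
\kappa'&=N\big(\varphi_1\,(t-\kappa)+\varphi_2\sin\kappa\big),\\
y_j'&=N\varphi_3\,\big(q(e^{-E\kappa}(1+2j+z))-y_j\big)+D\varphi_4\,V(y_j),\\
g_j'&=N\varphi_5\,(y_{j,1}-g_j).
\end{aligned}$$
All initial values are 0, except $g_0(0)=-1$. The output is $h=\sum_jg_jt^j$, so $h(0)=-1$.

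By comparison with the zero function, $\kappa\ge0$, and then $\kappa'\le N(t+1)$. The argument of $q$ thus lies in $[0,8]$. Variation of constants bounds $\|y_j\|$ and $|g_j|$ by $O(1+tD(t))$.

Now take as coordinates $h$, listed first, together with
$$t,\ \cos t,\ \sin t,\ \varphi_i,\ \kappa,\ \cos\kappa,\ \sin\kappa,\ e^{-E\kappa},\ y_j,\ (1+\|p(y_j)\|_2^2)^{-1},\ g_j .$$
Their derivatives are polynomials over $\mathbb Q$ in these coordinates, $z$ and $E$. For example, $\varphi_i'=(N\psi_i)'\varphi_i(1-\varphi_i)$. Their initial values are rational and independent of $z$ and $E$, and all of them are polynomially bounded in $E+t$. We have therefore defined a moderate family with $\xi_1=h$.

*Step 3: one round.* Let $E$ be a power of two, let $K$ be large, and put $m=E(2K+1)$. On the *round* $[2\pi K,2\pi(K+1)]$ we have $2m\le Et\le5m$. All variables are bounded there by a polynomial in $m$, and $\|y_j\|=O(m^{a+2})$.

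Call a quantity *negligible* if it is $O(\exp(-\epsilon m^b))$ for some $\epsilon>0$, with constants independent of $E,K,z,t$. Let $J_i=2\pi K+[i-\frac12,i+\frac12]$. Within the round, $\varphi_i$ is negligible outside $J_i$. Moreover
$$\int_{J_i}N\varphi_i\ge\tfrac14(2m)^b\ge m^b .$$
We follow the five intervals in order.

1. At the end of $J_1$, up to a negligible error, $\kappa$ is a weighted average of points of $J_1$. So $\kappa-2\pi K\in[\frac14,\frac74]$.

2. Put $u=\kappa-(2K+1)\pi$. On $J_2$ we have $u'=-N\varphi_2\sin u$ up to a negligible term, and initially $|u|\le\pi-\frac14$. Hence $|u|\le\pi-\frac15$ throughout $J_2$, and in this range $u\sin u\ge u^2/16$. So $u$ is negligible at the end of $J_2$, and it remains so for the rest of the round. From then on, $e^{-E\kappa}$ equals $e^{-\pi m}$ up to a negligible error.

3. At the end of $J_3$, up to a negligible error, $y_j=q(\chi_j)$, where $\chi_j=e^{-\pi m}(1+2j+z)$.

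4. On $J_4$, the vector $y_j$ follows $V$, with a negligible perturbation, for a time
$$s=\int_{J_4}D\varphi_4\in\big[(2m)^{a+1}/4,\ (5m)^{a+1}\big].$$
Gronwall's inequality amplifies errors by at most $\exp(O(m^{a+1+\gamma}))=\exp(O(m^{b-1}))$, so they remain negligible. Since $s\ge(7m)^a$, (2) gives $y_{j,1}=U(\chi_j)+O(e^{-7m})$ from the end of $J_4$ to the end of the round.

5. Put $\theta(t)=\exp\big(-\int_{J_5\cap[0,t]}N\varphi_5\big)\in(0,1]$. Throughout the round,
$$g_j(t)=\theta(t)\,g_j(2\pi K)+(1-\theta(t))\,U(\chi_j)+O(e^{-7m}).$$
At the end of the round $\theta$ is negligible, so there $g_j=U(\chi_j)+O(e^{-7m})$.

Apply the last statement also to round $K-1$, whose index is $m'=m-2E\ge3m/5$. Since $\theta$ does not depend on $j$, throughout round $K$ we obtain
$$h(t)=\theta\,e^{-\pi m'}\ell_{E,K-1,z}(t)+(1-\theta)\,e^{-\pi m}\ell_{E,K,z}(t)+O(m^3e^{-21m/5}).$$
Under the hypothesis of the proposition, $\sigma$ times the sum of the first two terms is at least $e^{-\pi m}$. Since $21/5>\pi$ and $m\ge K$, this exceeds the error for all $K\ge K_*$, where $K_*$ is an absolute constant. ∎

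**Proof (Lemma 1).** We begin with two estimates on $\mu$. Its density decreases on $(T_0,\infty)$, so
$$\mu(Y)\le\Pr[\lambda^{2c}\le|Y|]\le|Y|^{1/(2c)}.\tag{3}$$
Next, put $x=T_k^{1/(2c)}$. For large $E$, the condition $x\le|\lambda|\le x+1$ implies $T_0+\lambda^{2c}\in I_k$, and it has probability at least $e^{-x^2}$. Hence
$$v_k\ge\exp(-T_k^{1/c})\qquad(k\ge0).\tag{4}$$

*Running time.* Let $8K\ge2^E$, and suppose that $I_k$ meets $W_K$. Then $T_k\le8K$. For large $K$ we have $E\le n$ and $k\le n$.

By (1), $w_k(z)$ depends only on $f(z)$, on $Q_j$ for $j\le k+1$, and on $p_j(z)$ for $j\le k-2$. Clamping is 1-Lipschitz in each argument, so errors only add along the recursion. It thus suffices to know these quantities to $O(n)$ digits.

If any $p_j$ is needed, it concerns the sign set only up to the time
$$T_{k-1}=T_k^{1/C}\le8n .$$
By (3), we can therefore call Proposition 1 with unary inputs of size $O(cn)$. The remaining work consists of evaluating $f$, evaluating $\mu$ on intervals, and $O(cn+C\log K)$ bisection steps. The bisection achieves the stated accuracy because, by (3), adjacent points of $2^{-n'}\mathbb Z$ enclose mass at most $2^{-n-2}$.

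Consequently, both the running time and the number of digits of $z$ required are at most $\Gamma n^{a_0}$. The constant $\Gamma$ may depend on $C$, but the integer $a_0\ge1$ depends only on $f$ and $G$. Choose $C=a_0+1$. For all large $K$, the algorithm then halts within $K$ steps, and Step 2 is accurate for every $z$ with $|z-\zeta|<2^{-K}$.

The text of the algorithm is now fixed, and it does not involve $\nu$. Choose an index $\nu$ of it so large that (4) holds and that every $K\ge T_0/8$ is large enough for the statements above and below, including $K\ge K_*$. For these $K$, the polynomial $\ell_{E,K,\zeta}$ is the output of Algorithm 1.

*Part 1.* Fix $z$ and $k$. Let $I_k^*$ be the initial segment of $I_k$ with mass $w_k(z)$.

Consider a run with $|\zeta-z|<2^{-K}$ for which $W_K$ meets $I_k$. In all three cases of Step 2,
$$\mu(\tilde I_k\triangle I_k^*)=|\mu(\tilde I_k)-w_k(z)|\le4\cdot2^{-n}.$$
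The output has absolute value at least 1 except within distance $2^{-n'}$ of the points $\beta_i$. By (3), this exceptional set has mass at most $2^{-n}$. So, outside a set of mass $5\cdot2^{-n}$, the output is at least 1 on $W_K\cap I_k^*$ and at most $-1$ on $W_K\cap(I_k\setminus I_k^*)$.

A point $t\in I_k$ in round $K$ lies in both $W_{K-1}$ and $W_K$, and $K-1\ge T_k/8$. For each value of $K$ there are at most two relevant grid points $\zeta$. Proposition 3 therefore gives
$$|d_k(z)|\le\mu\big((A(E,z)\cap I_k)\triangle I_k^*\big)\le\sum_{K\ge T_k/8}10\cdot2^{-K^{1/C}}\le\tfrac12\exp\big(-T_k^{1/(2C)}\big),$$
where the last inequality holds because $T_0$ is large. Since $c=2C^3$, we have $T_{k+2}^{1/c}=T_k^{1/(2C)}$. Part 1 now follows from (4).

*Part 2.* Any $W_K$ that meets $I_k$ meets only blocks $I_j$ with $|j-k|\le1$.

If $w_j(z)=0$ for all these $j$, then Step 2 chooses $\tilde I_j=\emptyset$ each time, and the output is the constant $-1$. By Proposition 3, $\xi_1<0$ on all of $I_k$. So $p_k=0=w_k$.

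Now suppose that $w_j(z)=v_j$ for all these $j$. If $I_j$ meets $W_K$, then (4) gives $v_j\ge\exp(-(8K)^{1/c})>2^{1-n}$. So the first test in Step 2 fails and the second succeeds. The output is the constant 1, and $p_k=v_k=w_k$. ∎

**Proof (Theorem 1).** One direction is Proposition 2. For the other, let $f$ be given and choose $C$ and $E$ as in Lemma 1. Fix $z$. We claim that the clamp in (1) has no effect, that is,
$$0\le S_k-S_{k-1}-d_{k-2}\le v_k\qquad(k\ge0).\tag{5}$$
There are three cases.

- Suppose that $Q_k/2\le f(z)\le1-Q_k/2$. Then $S_k-S_{k-1}=v_k/2$, and (5) follows from Lemma 1(1).

- Suppose that $f(z)<Q_k/2$. Then $S_j=0$ for all $j<k$. We show by induction that $w_j=0$ for $j<k$. If all earlier requested masses vanish, then $d_{j-2}=0$ by Lemma 1(2), and (1) gives $w_j=0$. Lemma 1(2) then also gives $d_{k-2}=0$. Finally $0\le S_k\le v_k/2$, so (5) holds.

- Suppose that $f(z)>1-Q_k/2$. Then $S_j=1-Q_{j+1}$ for all $j<k$. The same induction gives $w_j=v_j$ for $j<k$, and $d_{k-2}=0$. Finally $1-Q_k\le S_k\le1-Q_{k+1}$, so (5) holds.

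By (5), $p_j=S_j-S_{j-1}-d_{j-2}+d_j$. Summing gives
$$\sum_{j=0}^kp_j=S_k+d_{k-1}+d_k .$$
As $k\to\infty$ we have $S_k\to f(z)$ and $d_k\to0$. Hence
$$\Pr\big[\xi_1(T_0+\lambda^{2c})\ge0\big]=\mu(A(E,z))=f(z)\qquad\text{for every }z\in[0,1].\tag{6}$$

It remains to make the state bounded. The integer $E$ is now fixed, so $\|\xi(t)\|=O((1+t)^\alpha)$ uniformly in $z$. Put $u=1/(1+t)$ and $x=u^\alpha\xi$. These are bounded, and $x_1$ has the sign of $\xi_1$. Let $\beta=\alpha\deg G$, and introduce the time
$$s=\frac{(1+t)^{\beta+1}-1}{\beta+1},$$
for which $dt/ds=u^\beta$. Then
$$\frac{dx}{ds}=-\alpha u^{\beta+1}x+u^{\alpha+\beta}G(x/u^\alpha,z,E),\qquad\frac{du}{ds}=-u^{\beta+2}.$$
The right-hand side is a polynomial vector field $F$ over $\mathbb Q$. The initial state $(x^0,1)$ is rational and has first coordinate $-1$. Take
$$R(\lambda)=\frac{(1+T_0+\lambda^{2c})^{\beta+1}-1}{\beta+1}.$$
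This defines a rate system, and by (6) its reachability probability is $f$. ∎

**Proof (Corollary 1).** For part 1, apply Theorem 1 to Takagi's nowhere differentiable function $\sum_{n\ge0}2^{-n}\operatorname{dist}(2^nz,\mathbb Z)$. It is polynomial-time computable and takes values in $[0,1]$.

For part 2, run an enumeration of the complement of the given set. Let $O_n$ be the interval whose output is completed at step $n$, and put $O_n=\emptyset$ if there is none. The function
$$\sum_{n\ge1}2^{-n}\min\{1,\operatorname{dist}(z,\mathbb R\setminus O_n)\}$$
is polynomial-time computable and has the required zero set. There are nonempty effectively closed subsets of $[0,1]$ without computable points [19].

For parts 3 and 4, we use two results of Ko and Friedman [8; 13, Chs. 3 and 5]. If the maximum of every polynomial-time function on $[0,1]$ is a polynomial-time real, then $\mathrm P_1=\mathrm{NP}_1$. The integral over $[0,1]$ of every such function is a polynomial-time real if and only if $\mathrm{FP}_1=\#\mathrm P_1$. An increasing rational affine map moves the values of any such function into $[0,1]$, so Theorem 1 transfers both statements. ∎

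**Proof (Proposition 4).** We use the structure of globally subanalytic sets. It is o-minimal, and its bounded functions of one variable have a convergent Puiseux expansion on each side of every point [7].

The function $\xi_1(R(\lambda),z)$ is analytic near $[-L,L]\times[0,1]$, so the set where it is nonnegative in this rectangle is globally subanalytic. By cell decomposition, $P_L$ is piecewise a finite linear combination of values of the normal distribution function at subanalytic functions of $z$. Thus $P_L$ is subanalytic, and hence analytic outside a finite set. It is polynomial-time computable, and in particular continuous, by Proposition 2.

Let $z^*$ be a maximum point. If $P_L$ is constant on one side of $z^*$, then there is a rational maximum point. Otherwise the Puiseux expansions give a rational interval $I\subseteq[0,1]$ containing $z^*$, and positive integers $M,\beta$, with the following properties. On $I$, the function $P_L$ increases up to $z^*$ and decreases after it. Moreover
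$$|P_L(u)-P_L(v)|\ge|u-v|^\beta/M$$
whenever $u,v\in I$ lie on the same side of $z^*$.

Now use ternary search. Given an interval of length $\rho$ that contains $z^*$, evaluate $P_L$ at its two trisection points with error less than $(\rho/3)^\beta/(2M)$. Discard the outer third next to the smaller computed value, breaking ties arbitrarily. If $z^*$ lies in an outer third, then the comparison is correct and that third is kept. After $O(n)$ steps, each using $O(n)$ digits, we know $z^*$ to $n$ digits.

So $z^*$, and therefore $P_L(z^*)$, is polynomial-time computable. The minimum is treated in the same way. ∎
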